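\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\dist}{dist}

\title{Trading Neurons for Knots:\\ Sharp Approximation Rates for Conformalized Deep Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-based conformal prediction sets are only as good as the density model behind them. The SPICE model of \citet{spice} turns an $m$-dimensional neural embedding into a spline with $K$ knots. It is known to be universal when both $m$ and $K$ grow, with no rate. We determine its approximation error jointly in $m$ and $K$, up to logarithmic factors. For conditional densities of smoothness $\alpha$ in $p$ covariates and $\beta$ in the response, one hidden layer gives total variation error of order $K^{-\beta}+(mK)^{-\gamma}$, where $1/\gamma=p/\alpha+1/\beta$. Knots can therefore replace neurons at no cost in the order of the parameter count. In the supremum norm they cannot, and the rate is $K^{-\beta}+m^{-\alpha/p}$. Our lower bounds allow unbounded weights, and in total variation we also find the rate for arbitrary encoders. Finally, exactly $p$ hidden units are necessary and sufficient for universality in total variation, uniformly in the covariates, even for discontinuous densities.
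\end{abstract}

\begin{table}[h]
\caption{Approximation guarantees for SPICE with embedding dimension $m$ and $K$ knots, where $1\le q<\infty$. \textsc{sharp} marks a lower bound that matches up to logarithms (Theorem~\ref{thm:lower}). \textsc{fixed $m$} marks convergence when only $K$ grows.}\label{tab}
\centering\small
\begin{tabular}{llllcc}
\textsc{result} & \textsc{encoder} & \textsc{norm} & \textsc{rate} & \textsc{sharp} & \textsc{fixed $m$}\\
\midrule
\citet{spice} & one layer & $L^\infty$ & none & -- & no\\
Theorem~\ref{thm:upper}(1) & one layer & $L^\infty$ & $K^{-\beta}+m^{-\alpha/p}$ & yes & impossible\\
Theorem~\ref{thm:upper}(2) & one layer & $L^q$ & $K^{-\beta}+(mK)^{-\gamma}$ & yes & yes\\
Theorem~\ref{thm:upper}(2, 4) & any & $L^q$ & $K^{-\beta}+\min\{m^{-\beta},(mK)^{-\gamma}\}$ & yes & yes
\end{tabular}
\end{table}

\section{INTRODUCTION}

Conformal calibration gives marginal coverage whatever model it is applied to, but the size of the resulting sets depends on the model. When the sets are level sets of an estimated conditional density, we need to know how accurately a model of a given size can represent the true density.

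We answer this question for Spline Prediction Intervals via Conformal Estimation (SPICE), introduced by \citet{spice}. Their main theorem says that the unnormalized model approximates every continuous nonnegative function on a cube uniformly. Its proof chooses a spline for each covariate value and then widens the network until it reproduces the spline parameters. We show that the spline can do most of the network's work, because its knots move with the covariates.

\subsection{Neural Spline Background}\label{sec:model}

Let $\I=[0,1]$, $x\in\I^p$ and $y\in\I$, and fix a spline degree $n\ge1$. An \emph{$(m,K)$-model}, with $m\ge1$ and $K\ge2$, consists of a Borel \emph{encoder} $z\colon\I^p\to\R^m$, a \emph{floor} $w_0\in[0,\frac1{K-1})$, and an affine \emph{head} that maps $z(x)$ to outputs
\[
u\in\R^{K-1},\qquad v\in\R^K,\qquad d\in\R^{(K-1)\times(n-1)}.
\]
The knots are $t_1=0$ and $t_{i+1}=t_i+w_i$, where
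\[
w_i=w_0+\bigl(1-(K-1)w_0\bigr)\operatorname{softmax}(u)_i .
\]
The height at $t_i$ is $\spl(v_i)=\log(1+e^{v_i})$. The heights at the $n-1$ equispaced interior nodes of $[t_i,t_{i+1}]$ are the $d_{ij}$. On each such \emph{piece}, $s(\cdot\mid x)$ is the positive part of the polynomial of degree at most $n$ that interpolates the heights. The model density is
\[
\hat f(y\mid x)=s(y\mid x)/Z(x),\qquad Z(x)=\int_0^1s(y\mid x)\,dy .
\]
This is the parameterization of \citet[Section 2.2 and Appendix B]{spice}, up to their way of assigning the floor to the last piece.

A model is \emph{shallow} if each coordinate of $z(x)$ is an activation $\sigma$ applied to an affine function of $x$. We assume that $\sigma$ is continuous, and that on some open interval it is $C^\infty$ and not a polynomial. This includes GELU, which SPICE uses.

\subsection{Approximation Desiderata}

A guarantee should have a \emph{rate} in both $m$ and $K$, and the rate should be \emph{sharp}. It should also say something at \emph{fixed width}: the experiments of \citet{spice} keep $m=32$ and tune $K$. Finally, it should concern the \emph{normalized} density, in a norm that controls prediction sets.

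Writing $e_q(x)=\|f(\cdot\mid x)-\hat f(\cdot\mid x)\|_{L^q(\I)}$, we consider the errors
\[
e_{q,\mu}=\Bigl(\int e_q(x)^q\,\mu(dx)\Bigr)^{1/q}\ \le\ e_q^*=\sup_xe_q(x)\ \le\ e_\infty=\sup_{x,y}|f-\hat f|,
\]
where $\mu$ is the covariate distribution. For $q=1$, $e_q(x)$ is twice the total variation distance. Table~\ref{tab} compares the guarantees. Our contributions are as follows.
\begin{itemize}
\item We prove rates for every combination of $K$ and $m$, above an explicit constant width. In $L^q$ with $q<\infty$, the width enters only through the product $mK$ (Theorem~\ref{thm:upper}).
\item We prove matching lower bounds without restricting the weights. Once $K\ge m^{\beta p/\alpha}$, no encoder beats a single layer in $L^q$ by more than a logarithmic factor (Theorem~\ref{thm:lower}).
\item We find the minimal width for universality in $e_1^*$ and characterize the approximable densities. In $e_\infty$, no fixed width is universal (Theorem~\ref{thm:width}).
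\item We transfer the rates to the sizes of prediction sets (Corollary~\ref{cor}).
\end{itemize}

\section{APPROXIMATION BY NEURAL SPLINES}

\subsection{Overview}

The analysis has three components.
\begin{enumerate}
\item \emph{Widths as gates.} Each response bin is given many candidate pieces. The softmax stretches the appropriate candidate over the bin and shrinks the others.
\item \emph{Scattered gate regions.} A candidate has about $m$ parameters, so it should serve about $m$ covariate cells. Adjacent cells would require a polynomial that oscillates rapidly in a tiny region. We use oscillating gates to spread the cells over the cube, and fit all of them with one bounded polynomial.
\item \emph{Finite signatures.} Polynomially many sign tests on the outputs determine the normalized density wherever it is of order one, except on a small set. Counting their outcomes gives the lower bounds.
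\end{enumerate}

Fix $\alpha>0$, $0<\beta\le n+1$, $H>1$ and $1\le q<\infty$. Let $r=\lceil\alpha\rceil-1$. The $C^\alpha$ norm is the largest of the supremum norms of the derivatives of order at most $r$ and the $(\alpha-r)$-H\"older seminorms of those of order $r$. The $C^\beta$ norm is analogous. Let $\HH$ be the class of conditional densities with
\[
\sup_y\|f(y\mid\cdot)\|_{C^\alpha(\I^p)}\le H,\qquad \sup_x\|f(\cdot\mid x)\|_{C^\beta(\I)}\le H .
\]
These densities may vanish. Put
\[
\frac1\gamma=\frac p\alpha+\frac1\beta,\qquad L=\log(2mK),\qquad m_0=\binom{p+\max\{r,1\}}{p}-1 .
\]
Thus $m_0=p$ when $\alpha\le2$. The constants $c,C$, and those implicit in $\lesssim$, depend only on $p,n,\alpha,\beta,H,q,\sigma$.

\subsection{Approximation Rates}

\begin{theorem}\label{thm:upper}
Let $f\in\HH$, $m\ge m_0$ and $K\ge2$.
\begin{enumerate}
\item Some shallow $(m,K)$-model has $e_\infty\lesssim K^{-\beta}+m^{-\alpha/p}$.
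\item For every probability measure $\mu$ on $\I^p$, some shallow $(m,K)$-model has
\[
e_{q,\mu}\lesssim K^{-\beta}+(mK)^{-\gamma}.
\]
If $\beta\le1$, the same bound holds for $e_q^*$.
\item If $m\ge CL^{3p}$, some shallow $(m,K)$-model has $e_q^*\lesssim K^{-\beta}+L^{4\alpha}(mK)^{-\gamma}$, also when $\beta>1$.
\item Some $(m,K)$-model with a continuous encoder has $e_q^*\lesssim K^{-\beta}+m^{-\beta}$.
\end{enumerate}
In each case the floor can be taken positive.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Parts 2 and 3 are the main results. By part 2, accuracy $O(\eps)$ is reached whenever $K\ge\eps^{-1/\beta}$ and $mK\ge\eps^{-1/\gamma}$. A shallow model has $\Theta(mK)$ parameters, so every such division of the budget is equally good, down to $m=m_0$.

\begin{remark}
Smooth densities are uniformly dense among continuous ones, so part 1 contains the universality of the normalized model \citep[Corollary 1]{spice}. The shallow bounds also hold for deeper encoders of the same width, because a layer of $p$ units can approximately transmit $x$ (Lemma~\ref{lem:features}).
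\end{remark}

\subsection{Lower Bounds}

Call $\sigma$ \emph{exp-rational} if $\sigma(t)=U(t,e^{P(t)})/V(t,e^{P(t)})$ for polynomials $U,V,P$, with a denominator that has no real zero. Examples are the logistic function, $\tanh$, SiLU and the usual $\tanh$ form of GELU.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $K\ge2$, and let $\mu$ be uniform on $\I^p$. Each of the following holds for some $f\in\HH$.
\begin{enumerate}
\item If $\sigma$ is exp-rational, every shallow $(m,K)$-model has $e_\infty\gtrsim K^{-\beta}+(m\log2m)^{-\alpha/p}$.
\item If $\sigma$ is exp-rational, every shallow $(m,K)$-model has $e_{1,\mu}\gtrsim K^{-\beta}+(mKL)^{-\gamma}$.
\item Every $(m,K)$-model, with any encoder, has $e_{1,\mu}\gtrsim K^{-\beta}+\min\{(mL)^{-\beta},(mKL)^{-\gamma}\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part 1 shows that no argument based on uniform approximation can give Theorem~\ref{thm:upper}(2). If $K\ge m^{\beta p/\alpha}$, then $(mK)^{-\gamma}\le m^{-\beta}$. In that range, part 3 shows that an arbitrarily powerful encoder improves on the shallow rate by a factor of at most $CL^\beta$.

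\subsection{Universality at Fixed Width}

\citet[Remark 1]{spice} suggest that their theorem might extend to discontinuous functions. Uniform approximation by continuous models rules this out in $e_\infty$. In total variation there is a complete answer, and it needs only a fixed width.

\begin{theorem}\label{thm:width}
Let $K$ be unrestricted.
\begin{enumerate}
\item A conditional density can be approximated arbitrarily well in $e_1^*$ by shallow models with $m=p$ if and only if $x\mapsto f(\cdot\mid x)$ is continuous from $\I^p$ to $L^1(\I)$.
\item There is a smooth conditional density for which every model with a continuous encoder and $m<p$ has $e_1^*\ge p^{-3/2}/8$.
\item There is a continuous conditional density for which, for every $m$, every $(m,K)$-model has $e_\infty\ge2^{-m-4}$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:width}. Part 1 covers, for example, uniform distributions on finite unions of nondegenerate intervals whose endpoints move continuously with $x$. Part 3 shows that growing width is unavoidable in the supremum norm, however deep the encoder is.

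\subsection{Sizes of Prediction Sets}

Both conformal scores of SPICE return superlevel sets of $\hat f$. The negative density score uses one threshold, and the highest predictive density score uses one for each $x$.

\begin{corollary}\label{cor}
Let $X\sim\mu$ and $Y\mid X\sim f$. Let $\CC(x)$ be a strict or non-strict superlevel set of $\hat f(\cdot\mid x)$ at a level $t$, and suppose that $\rho=\mathbb P[Y\notin\CC(X)]>e_{1,\mu}$. Every prediction rule $\CC'$ with miscoverage at most $\rho$ satisfies
\[
\mathbb E|\CC(X)|\le\mathbb E|\CC'(X)|+\frac{e_{1,\mu}}{\rho-e_{1,\mu}} .
\]
For the model of Theorem~\ref{thm:upper}(2), the excess size is therefore $\lesssim\rho^{-1}\bigl(K^{-\beta}+(mK)^{-\gamma}\bigr)$ at every threshold.
\end{corollary}

See Appendix~\ref{app:sets}. The bound applies to the calibrated threshold, conditionally on the calibration data. Taking $\mu$ to be a point mass gives the corresponding statement at each $x$, in terms of $e_1^*$ and the conditional miscoverage at $x$.

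\section{RELATED WORK}

\citet{spice} is the closest work, and we know of no earlier rate or lower bound for its model. The softmax parameterization of the widths comes from spline flows \citep{durkan}.

Partitioning the covariate space with a steep softmax is a standard device for mixtures of experts \citep{jiang}. \citet[Section 4]{norets} proves Kullback--Leibler universality for Gaussian mixtures with affine logits, and our Theorem~\ref{thm:width}(1) uses his gates. He also points out a trade-off between the number of components and the flexibility of the logits. \citet{mendes} obtain rates for polynomial experts and exponential family targets. Their bound stops improving once the degree reaches the smoothness, whereas ours keeps improving with the number of features. SPICE also differs from a mixture in an important way. A soft gate compresses the candidates side by side and does not average them, which is why Theorem~\ref{thm:upper}(3) needs a separate construction.

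The exponent $\gamma$ is the usual one for anisotropic smoothness. \citet{suzuki} obtain it for sparse ReLU networks. \citet{yangfan} prove the rate $(\text{width}\times\text{depth})^{-2\gamma}$, which at fixed depth has the same exponent in the parameter count as ours and is faster at growing depth. Those networks take $y$ as an input. Their results do not apply to a spline whose parameters are affine in an $m$-dimensional embedding of $x$. Limits imposed by such an embedding on discrete outputs are known as the softmax bottleneck \citep{bottleneck}.

Several of our tools are classical. Emulating polynomials by finite differences of the activation follows \citet{mhaskar}, and Theorem~\ref{thm:upper}(1) is a direct use of that method. Lemma~\ref{lem:interp} is a form of approximation with interpolatory constraints \citep{mnsw}; we prove the version we need. Lower bounds by sign counting go back to \citet{warren}; see \citet{maiorov} for shallow networks. Making exponentials algebraic on a grid is due to \citet{bartlett}. Corollary~\ref{cor} is a perturbation of the Neyman--Pearson argument used by \citet{sadinle}.

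\section{DISCUSSION}

The number of knots controls resolution in the covariates as well as in the response. For $p\le32$ and $\alpha\le2$, a 32-unit encoder already gives the rate $K^{-\gamma}$ in average total variation. No other encoder with 32 outputs has a better exponent.

Our results have several limitations. The upper and lower bounds differ by logarithms. The constructions use large weights and a small floor, and say nothing about training. The upper bounds do not cover ReLU. For GELU defined through the error function, all upper bounds and Theorem~\ref{thm:lower}(3) apply, but we have not proved Theorem~\ref{thm:lower}(1, 2). The exact rate in $e_\infty$ for arbitrary encoders remains open.

\section{CONCLUSION}

We replaced the qualitative universality of SPICE by rates that are sharp up to logarithms in both of its size parameters. In the norm that governs prediction sets, knots can substitute for neurons, and universality holds down to one neuron per covariate. A natural next step is to find out whether likelihood training can exploit this trade-off.

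\begin{thebibliography}{99}\small
\bibitem[Bartlett and Williamson(1996)]{bartlett} P. Bartlett and R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. \emph{Neural Computation}, 8, 1996.
\bibitem[Borwein and Erd\'elyi(1995)]{borwein} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[Diamant et~al.(2023)]{spice} N. Diamant, E. Hajiramezanali, T. Biancalani, and G. Scalia. Conformalized deep splines for optimal and efficient prediction sets. arXiv:2311.00774, 2023.
\bibitem[Durkan et~al.(2019)]{durkan} C. Durkan, A. Bekasov, I. Murray, and G. Papamakarios. Cubic-spline flows. arXiv:1906.02145, 2019.
\bibitem[Goldberg and Jerrum(1995)]{goldberg} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
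\bibitem[Jiang and Tanner(1999)]{jiang} W. Jiang and M. Tanner. Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. \emph{Annals of Statistics}, 27, 1999.
\bibitem[Maiorov and Meir(2000)]{maiorov} V. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Advances in Computational Mathematics}, 13, 2000.
\bibitem[Mendes and Jiang(2011)]{mendes} E. Mendes and W. Jiang. Convergence rates for mixture-of-experts. arXiv:1110.2058, 2011.
\bibitem[Mhaskar(1996)]{mhaskar} H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8, 1996.
\bibitem[Mhaskar et~al.(2002)]{mnsw} H. Mhaskar, F. Narcowich, N. Sivakumar, and J. Ward. Approximation with interpolatory constraints. \emph{Proceedings of the AMS}, 130, 2002.
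\bibitem[Norets(2010)]{norets} A. Norets. Approximation of conditional densities by smooth mixtures of regressions. \emph{Annals of Statistics}, 38, 2010.
\bibitem[Pinkus(1999)]{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.
\bibitem[Sadinle et~al.(2019)]{sadinle} M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. \emph{JASA}, 114, 2019.
\bibitem[Suzuki and Nitanda(2021)]{suzuki} T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. \emph{NeurIPS}, 2021.
\bibitem[Trefethen(2019)]{trefethen} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}, extended edition. SIAM, 2019.
\bibitem[Warren(1968)]{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
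\bibitem[Yang and Fan(2026)]{yangfan} Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
\bibitem[Yang et~al.(2018)]{bottleneck} Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. \emph{ICLR}, 2018.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOFS}

Distances in $\R^p$ use the maximum norm unless marked otherwise. For a multi-index $\nu$, $|\nu|$ is its order. The degree of a polynomial is its total degree.

\subsection{Proof of the Approximation Rates}\label{app:upper}

We first record the effect of normalization. If $F$ is a density, $s\ge0$ and $\|s-F\|_q\le\frac12$, then $|\int s-1|\le\|s-F\|_q$. Hence
\begin{equation}\label{eq:norm}
\Bigl\|\frac{s}{\int s}-F\Bigr\|_q\le2(1+\|F\|_q)\,\|s-F\|_q ,
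\end{equation}
also for $q=\infty$. It therefore suffices to approximate $f$ by a positive multiple of $s$. The uniform density is a model with error at most $H+1$, so we may assume that the bound being proved is below a small constant.

\subsubsection{Three Lemmas}

\begin{lemma}\label{lem:features}
If $m\ge\binom{p+D}p-1$, in particular if $m\ge(D+1)^p$, then any finite family of polynomials of degree at most $D$ can be approximated uniformly on $\I^p$, to any accuracy, by affine functions of one shallow encoder of width $m$.
\end{lemma}

\begin{proof}
A smooth function on an interval that is not a polynomial has a point $t_*$ at which no derivative vanishes \citep[Section 3]{pinkus}. Use the units $\sigma(t_*+\eta\,k\cdot x)$ for multi-indices $k$ with $1\le|k|\le D$. The bias of the head supplies $k=0$. The forward difference of order $\nu$ in $k$ at $0$, divided by $\eta^{|\nu|}$, tends uniformly to $\sigma^{(|\nu|)}(t_*)x^\nu$ as $\eta\to0$.
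\end{proof}

The map $(u,v,d,w_0)\mapsto s\in C(\I)$ is continuous. So a spline with polynomial outputs of degree at most $D$ and zero floor is a uniform limit of splines from shallow models with positive floor.

\begin{lemma}\label{lem:interp}
There is an integer constant $C_0$ with the following property. Let $\|F\|_{C^\alpha(\I^p)}\le H$, let $M\ge1$ be an integer, and let $X\subset\I^p$ be a nonempty set whose points are at least $1/M$ apart. Then some polynomial $P$ of degree at most $C_0M$ satisfies
\[
|F(x)-P(x)|\le C\min\{\dist(x,X),1/M\}^\alpha\qquad(x\in\I^p).
\]
\end{lemma}

\begin{proof}
Extend $F$ to $\R^p$ with $C^\alpha$ norm at most $C$, by Whitney's extension theorem. Substitute $x_k=2\cos\theta_k$ to get a function $G(\theta)$ that is even and $2\pi$-periodic in each variable. Let $\Theta\subset\R^p$ be the preimage of $X$. Since $2\cos$ maps $[\pi/3,\pi/2]$ onto $\I$ with slope between $\sqrt3$ and $2$ in modulus, the points of $\Theta$ are at least $1/(2M)$ apart.

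Take a real Schwartz function $\chi$ whose Fourier transform is nonnegative, supported in $[-1,1]^p$, and equal to $1$ near $0$. Let $N$ be a large constant multiple of $M$, and put $G_N=G*N^p\chi(N\cdot)$. This is a trigonometric polynomial with frequencies in $[-N,N]^p$. The moments of $\chi$ of positive order vanish, so Taylor's formula gives
\[
\|G_N\|_{C^\alpha}\le C,\qquad\|\partial^\nu(G-G_N)\|_\infty\le CN^{|\nu|-\alpha}\quad(|\nu|\le r).
\]
Since $\chi(0)>0$, multiplying $\chi$ by suitable polynomials gives functions $\chi_\nu$ with $\partial^{\nu'}\chi_\nu(0)=\mathbf 1\{\nu=\nu'\}$ for $|\nu|,|\nu'|\le r$. For an array $a$ that is periodic in $\vartheta$, put
\[
Q(\theta)=\sum_{\vartheta\in\Theta}\sum_{|\nu|\le r}a_{\vartheta\nu}\,\chi_\nu(N(\theta-\vartheta)).
\]
By Poisson summation, $Q$ is also a trigonometric polynomial with frequencies in $[-N,N]^p$. The linear map $a\mapsto(N^{-|\nu|}\partial^\nu Q(\vartheta))_{\vartheta,\nu}$ differs from the identity, in $\ell^\infty$ operator norm, by at most
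\[
C\sup_\vartheta\sum_{\vartheta'\ne\vartheta}(N|\vartheta-\vartheta'|)^{-p-1}\le C(M/N)^{p+1}\le\tfrac12 .
\]
We can therefore choose $\|a\|_\infty\le CN^{-\alpha}$ so that all derivatives of $G-G_N-Q$ of order at most $r$ vanish on $\Theta$.

Separation and rapid decay give $\|\partial^\nu Q\|_\infty\le CN^{|\nu|-\alpha}$ for $|\nu|\le r+1$. The cases $|\nu|=r$ and $|\nu|=r+1$ bound the H\"older seminorms, so $\|Q\|_{C^\alpha}\le C$. The supremum bounds, and Taylor's formula at the nearest point of $\Theta$, now give
\[
|G-G_N-Q|\le C\min\{\dist(\cdot,\Theta),1/M\}^\alpha .
\]
Averaging $G_N+Q$ over sign changes of the coordinates preserves this bound. The average is a polynomial in $x$ of degree at most $pN$.
\end{proof}

Next we define a \emph{gated spline} $s^*$. Take bins $J_b=[b/B,(b+1)/B]$ for $0\le b<B$, a finite ordered set $\mathcal G$, \emph{gates} $\ell_g(x)$ for $g\in\mathcal G$, and \emph{heights} $h_{bgj}(x)$ for $0\le j\le n$. Put $\pi(x)=\operatorname{softmax}(\ell(x))$. Split $J_b$ into consecutive pieces $(b,g)$ of lengths $\pi_g(x)/B$. On piece $(b,g)$, interpolate the $h_{bgj}(x)$ at equispaced nodes, with the two end values replaced by their positive parts. Let $s^*$ be the positive part of this interpolant. It may jump between pieces.

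\begin{lemma}\label{lem:gated}
Suppose that $K\ge2B|\mathcal G|$ and that the gates and heights are affine functions of a continuous encoder $z$. Then $s^*$ is a limit, in $L^q(\I)$ uniformly in $x$, of positive multiples of splines $s$ with $K$ knots and encoder $z$.
\end{lemma}

\begin{proof}
List the pieces $(b,g)$ in order and insert a \emph{connector} piece between consecutive ones, so that no two share a knot. This uses $2B|\mathcal G|$ knots. Append further connectors until there are $K$ knots. Give piece $(b,g)$ the logit $\ell_g$ and the height outputs $\kappa h_{bgj}$. Give each connector the logit $-\kappa$, and set the remaining outputs and the floor to zero.

Let $\kappa\to\infty$. The connector widths tend to $0$, and the other widths tend to $\pi_g(x)/B$, uniformly in $x$. The latter are bounded below by compactness. Since $0\le\spl(\kappa h)/\kappa-h_+\le1/\kappa$, the function $s/\kappa$ stays uniformly bounded, and its heights on the pieces $(b,g)$ converge uniformly to those of $s^*$. The claim follows because $q<\infty$.
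\end{proof}

Write $y_{bj}=(b+j/n)/B$. Interpolation at $n+1$ equispaced nodes is a bounded operator that reproduces polynomials of degree $n$. Since $\beta\le n+1$, Taylor's formula gives the following fact.
\begin{equation}\label{eq:local}
\parbox{0.85\textwidth}{Values within $\eps$ of $f(y_{bj}\mid x)$, $0\le j\le n$, have an interpolant within $C(\eps+B^{-\beta})$ of $f(\cdot\mid x)$ on $J_b$.}
\end{equation}
Taking positive parts does not increase these errors, because $f\ge0$.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Part 1.} Let $M=\lfloor(m^{1/p}-1)/C_0\rfloor$. We may assume $M\ge1$, since otherwise $m$ is bounded. Use $B=K-1$ equal pieces. For each node $y_{bj}$, apply Lemma~\ref{lem:interp} to $f(y_{bj}\mid\cdot)$, with $X$ a single point. Use $\kappa$ times the resulting polynomial as the output for that node. By \eqref{eq:local}, $\|s/\kappa-f\|_\infty\lesssim M^{-\alpha}+B^{-\beta}$ for large $\kappa$. Lemma~\ref{lem:features} and \eqref{eq:norm} complete this case.

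\paragraph{Part 2.} Set
\[
B=\bigl\lfloor\min\{K/2,(mK)^{\gamma/\beta}\}\bigr\rfloor,\qquad R=\bigl\lfloor(K/(2B))^{1/p}\bigr\rfloor,\qquad\mathcal G=\{0,\dots,R-1\}^p .
\]
Then $B,R\ge1$ and $2B|\mathcal G|\le K$. Also $mR^p\gtrsim mK/B\ge(mK)^{\gamma p/\alpha}$, so
\begin{equation}\label{eq:budget}
B^{-\beta}\lesssim K^{-\beta}+(mK)^{-\gamma},\qquad(mR^p)^{-\alpha/p}\lesssim(mK)^{-\gamma}.
\end{equation}
Put $\eps=B^{-\beta}+(mR^p)^{-\alpha/p}$. We construct polynomials $\ell_g$ and $P_{bgj}$, of a degree allowed by Lemma~\ref{lem:features}, with two properties.
\begin{enumerate}
\item[(i)] $|P_{bgj}|\le C$ on $\I^p$, and $|P_{bgj}-f(y_{bj}\mid\cdot)|\le C\eps$ on $E_g=\{x\in\I^p:\ell_g(x)=\max_{g'}\ell_{g'}(x)\}$.
\item[(ii)] For $\mu$-almost every $x$, the maximizing $g$ is unique.
\end{enumerate}

Let $M$ be as in part 1, and suppose first that $M\ge1$, so that $M\gtrsim m^{1/p}$. For a phase $\omega$, define
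\[
\ell_g(x)=\sum_{k=1}^p\operatorname{Re}\Bigl[e^{-\mathrm i(\omega+2\pi g_k/R)}(1+\mathrm ix_k)^M\Bigr]
=\sum_{k=1}^p(1+x_k^2)^{M/2}\cos\Bigl(M\arctan x_k-\omega-\frac{2\pi g_k}R\Bigr).
\]
The maximum over $g$ is taken coordinate by coordinate. So $x\in E_g$ exactly when, for every $k$,
\[
M\arctan x_k-\omega-2\pi g_k/R\in[-\pi/R,\pi/R]+2\pi\Z .
\]
For each $x$, ties occur for only countably many $\omega$. By Fubini's theorem, some $\omega$ satisfies (ii).

The derivative of $M\arctan$ on $\I$ lies in $[M/2,M]$. For $R\ge2$, $E_g$ is therefore a union of boxes of side at most $4\pi/(MR)$ that are at least $\pi/M$ apart. Choose one point in each box, and apply Lemma~\ref{lem:interp} to $f(y_{bj}\mid\cdot)$ with these points to obtain $P_{bgj}$. Its error on $E_g$ is at most $C(MR)^{-\alpha}$, which gives (i). If $R=1$ or $E_g$ is empty, apply the lemma with any single point.

If $M=0$, then $m$ is bounded. Take centers $c_g=(g+\omega)/R$ with $\omega\in\I^p$, and the affine gates $\ell_g(x)=2c_g\cdot x-\|c_g\|_2^2$. Again Fubini's theorem gives an $\omega$ satisfying (ii). The set $E_g$ lies within $1/R$ of $c_g$. So (i) holds with $P_{bgj}$ the Taylor polynomial of degree $r$ of $f(y_{bj}\mid\cdot)$ at $c_g$. These degrees are allowed because $m\ge m_0$.

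In both cases, let $s^*_\lambda$ be the gated spline with gates $\lambda\ell_g$ and heights $P_{bgj}$. It is bounded by $C$. After doubling the constant, the error bound in (i) holds on a relatively open neighborhood $U_g$ of $E_g$. By compactness, $\pi_g\to0$ uniformly outside $U_g$ as $\lambda\to\infty$. If $x\in U_g$ and $y\in J_b$, all heights of piece $(b,g)$ are within $C(\eps+B^{-\min\{\beta,1\}})$ of the number $f(y\mid x)$. The same then holds for their interpolant, with a larger constant. For large $\lambda$ we obtain
\begin{equation}\label{eq:unif}
\sup_x\|s^*_\lambda(\cdot\mid x)-f(\cdot\mid x)\|_q\le C\bigl(\eps+B^{-\min\{\beta,1\}}\bigr).
\end{equation}
If $g$ is the unique maximizer at $x$, then piece $(b,g)$ fills $J_b$ in the limit. By \eqref{eq:local}, the limiting $L^q$ error at $x$ is at most $C\eps$. By (ii) and dominated convergence, the error in $L^q(\mu\otimes dy)$ is at most $C\eps$ for large $\lambda$.

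For small $\eps$, \eqref{eq:unif} allows us to use \eqref{eq:norm} at every $x$. Lemmas~\ref{lem:gated} and~\ref{lem:features} now give a shallow model with $e_{q,\mu}\le C\eps$. If $\beta\le1$, \eqref{eq:unif} also gives $e_q^*\le C\eps$. We conclude by \eqref{eq:budget}.

\paragraph{Part 3.} The loss in \eqref{eq:unif} comes from pieces that share a bin and are compressed. We avoid it by using soft gates and making the heights follow the moving nodes.

Keep $B$, $R$ and $\mathcal G$. Let $T=C_1L$ and $M=\lfloor c_0m^{1/p}/L^3\rfloor$, where we first choose $C_1$ large and then $c_0$ small. The hypothesis on $m$ ensures $M\ge1$. Put $\eps=B^{-\beta}+(T/(MR))^\alpha$, and note that $\eps\ge e^{-\beta L}$. By \eqref{eq:budget}, it suffices to reach error $C\eps$. If $R<2T$, part 1 does so. Assume then that $R\ge2T$, so that $T\le K$.

\emph{Step 1: gates.} With $\theta=Mx$ and $\phi_g=2\pi g/R$, define
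\[
\ell_g=R^2\sum_k\cos(\theta_k-\phi_{gk}),\qquad D_g=R\,\dist(\theta-\phi_g,2\pi\Z^p)\le\pi R .
\]
Some $g$ has $D_g\le\pi$, and $\ell_g$ lies between $pR^2-CD_g^2$ and $pR^2-cD_g^2$. Hence $\pi_g\le Ce^{-cD_g^2}$. At most $C(1+t)^p$ indices have $D_g\le t$.

Adding to $\theta$ an imaginary part of size at most $c'/R$, with $c'\le1$, changes $\ell_g$ by an amount $\Delta_g$ with $|\Delta_g|\le Cc'(1+D_g)$. For a small constant $c'$, it follows that $\sum_g\pi_g|e^{\Delta_g}-1|\le\frac12$. So the $\pi_g$ are holomorphic on $|\operatorname{Im}\theta|<c'/R$, where they satisfy $\sum_g|\pi_g|\le3$.

\emph{Step 2: tracking the nodes.} Node $j$ of piece $(b,g)$ lies at $(b+\tau_{gj})/B$, where
\[
\tau_{gj}=\sum_{g'<g}\pi_{g'}+\frac jn\,\pi_g .
\]
Fix $g$ and put $\zeta_k=(R/T)\sin(\theta_k-\phi_{gk})$, so that $|\zeta|\le D_g/T$. When $D_g\le T$, we have $\theta_k=\phi_{gk}+\arcsin(T\zeta_k/R)$ modulo $2\pi$. Since $T/R\le\frac12$, this substitution makes $\tau_{gj}$ a holomorphic function of $\zeta$, bounded by $3$, when each $\zeta_k$ is within $c/T$ of $[-1,1]$.

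A function bounded and holomorphic in the Bernstein ellipse of parameter $\varrho$ has Chebyshev coefficients $O(\varrho^{-k})$ \citep[Theorem 8.1]{trefethen}. Applied in each variable, this bounds the coefficients of $\tau_{gj}$ by $C(1+c/T)^{-|\nu|}$. As $\log(T^p/\eps)\le CL$, truncation gives a polynomial $\tilde\tau_{gj}(\zeta)$ of degree at most $CTL$ that is within $\eps$ of this function on $[-1,1]^p$. It is bounded by $2$ there. Chebyshev's growth inequality along lines through $0$ gives $|\tilde\tau_{gj}|\le2(2\max\{1,|\zeta|\})^{CTL}$ for all real $\zeta$. Therefore
\begin{equation}\label{eq:track}
|\tilde\tau_{gj}-\tau_{gj}|\le\eps\quad\text{if }D_g\le T,\qquad|\tilde\tau_{gj}|\le e^{CLD_g}\quad\text{if }D_g>T .
\end{equation}
The constants in these two steps do not depend on $C_1$.

\emph{Step 3: heights.} The set $\{x\in\I^p:D_g\le T\}$ is a union of boxes of side at most $2T/(MR)$ that are at least $1/M$ apart. As in part 2, Lemma~\ref{lem:interp} gives bounded polynomials $P_{bgj}$ within $C\eps$ of $f(y_{bj}\mid\cdot)$ on this set. Let $Q_{bg}(x,\cdot)$ be the polynomial of degree at most $n$ with $Q_{bg}(x,j/n)=P_{bgj}(x)$. Use the heights
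\[
h_{bgj}(x)=Q_{bg}(x,\tilde\tau_{gj}).
\]
Suppose that $D_g\le T$. By \eqref{eq:local}, $Q_{bg}(x,\tau)$ is within $C\eps$ of $f((b+\tau)/B\mid x)\ge0$ for $\tau\in\I$. By \eqref{eq:track}, both $h_{bgj}$ and its positive part are within $C\eps$ of $Q_{bg}(x,\tau_{gj})$. Interpolation on piece $(b,g)$ reproduces $Q_{bg}(x,\cdot)$, whatever the length of the piece. Hence $|s^*-f|\le C\eps$ on that piece. The other pieces contribute at most
\[
\sum_{g:D_g>T}Ce^{-cD_g^2+CLD_g}\le CKe^{-cT^2/2}\le\eps^q
\]
to $\|s^*-f\|_q^q$, once $C_1$ is large. So $\|s^*-f\|_q\le C\eps$ at every $x$.

\emph{Step 4: polynomial outputs.} The functions $\ell_g$ and $\tilde\tau_{gj}$ are trigonometric polynomials in $\theta=Mx$ of degree at most $CL^2$. They are bounded by $e^{CL^3}$ on $\R^p$, since $|\zeta|\le R\le e^L$. Replace them by their Taylor polynomials in $x$ of degree $D=\lceil C'ML^3\rceil$. On $\I^p$, each complex exponential has remainder at most $(eCML^2/D)^D\le e^{-D}$. For large $C'$, each function thus changes by at most $\eps$.

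This multiplies each $\pi_g$ by a factor in $[e^{-2\eps},e^{2\eps}]$ and moves each $\tau_{gj}$ by at most $C\eps$. The estimates of Step 3 therefore persist. All gates and heights are now polynomials of degree at most $CML^3$, which Lemma~\ref{lem:features} allows when $c_0$ is small. Lemma~\ref{lem:gated} and \eqref{eq:norm} complete this case.

\paragraph{Part 4.} We may assume $m\ge n+1$. Let $B=\lfloor\min\{K/2,m/(n+1)\}\rfloor$, and let $z(x)$ list the values $f(y_{bj}\mid x)$. Use these as heights with $|\mathcal G|=1$, and apply \eqref{eq:local}, Lemma~\ref{lem:gated} and \eqref{eq:norm}. \qed

\subsection{Proof of the Lower Bounds}\label{app:lower}

\subsubsection{Signatures}

Let $\Lambda$ be a large integer and $\delta=\Lambda^{-3}$. Given outputs $(u,v,d)$, a floor $w_0$ and the resulting normalizer $Z$, consider the numbers
\[
w_0,\quad u_i-u_j,\quad v_i,\quad\log Z,\quad v_i-\log Z,\quad v_i/Z,\quad d_{ij}/Z .
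\]
The \emph{signature} records whether each of them is below, equal to or above each threshold $k\delta$, for integers $|k|\le\delta^{-2}$. If two signatures agree, then corresponding numbers differ by at most $\delta$, or both exceed $1/\delta$, or both are below $-1/\delta$.

\begin{lemma}\label{lem:sig}
Let $0<\eta<1$ and $\Lambda=\lceil(CK/\eta)^n\rceil$, with $C$ a large constant. If two spline densities $F,F'$ with $K$ knots have the same signature, then
\[
\bigl|\{y:\tfrac12\le F(y)\le\tfrac32,\ |F(y)-F'(y)|>\eta\}\bigr|\le\eta .
\]
\end{lemma}

\begin{proof}
Primes denote quantities belonging to $F'$.

\emph{Knots.} Let $i$ maximize $u_i$. It also maximizes $u_i'$, and $|e^{u_j-u_i}-e^{u_j'-u_i'}|\le\delta$ for all $j$. The sums of these exponentials over $j$ are at least $1$. Together with $|w_0-w_0'|\le\delta$, this gives $|t_j-t_j'|\le CK\delta$ for all $j$.

\emph{Heights.} Let $h$ be a normalized height, $d_{ij}/Z$ or $\spl(v_i)/Z$. We claim that
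\begin{equation}\label{eq:heights}
|h|\le\Lambda\quad\Longrightarrow\quad|h-h'|\le C\Lambda\delta .
\end{equation}
This is immediate for $d_{ij}/Z$. For $h=\spl(v)/Z$ there are three cases, and $v'$ falls in the same case as $v$.
\begin{itemize}
\item If $v>\Lambda$, then $h=(1+O(\delta))v/Z$, and likewise for $h'$. Since $0<v/Z\le\Lambda$, we have $|v/Z-v'/Z'|\le\delta$.
\item If $v<-\Lambda$, then $h=(1+O(\delta))e^{v-\log Z}$, and likewise for $h'$. Since $v-\log Z\le\log2\Lambda$, the two exponents are within $\delta$ of each other or are both below $-1/\delta$.
\item If $|v|\le\Lambda$, then $|v-v'|\le\delta$, and $h\le\Lambda$ forces $\log Z\ge-3\Lambda$. If $\log Z$ and $\log Z'$ both exceed $1/\delta$, then $h,h'\le\delta$. Otherwise they are within $\delta$ of each other, and $|\log(h/h')|\le2\delta$ because $\log\spl$ is $1$-Lipschitz.
\end{itemize}
Each case gives \eqref{eq:heights}.

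\emph{Values.} Discard the pieces of $F$ shorter than $1/\Lambda$, which have total length at most $K/\Lambda$. Discard also the points within $CK\delta$ of a knot of $F$.

The Remez inequality gives $\sup_\I|Q|\le(4/|E|)^n\sup_E|Q|$ for polynomials $Q$ of degree at most $n$ and sets $E\subset\I$ of positive measure \citep[Section 5.1]{borwein}. So on a piece with some $|h|>\Lambda$, the condition $F\in[\frac12,\frac32]$ holds on a fraction at most $C\Lambda^{-1/n}$ of the piece. Discard these points too. The total discarded length is at most $K/\Lambda+CK^2\delta+C\Lambda^{-1/n}\le\eta$.

A remaining point with $F(y)\in[\frac12,\frac32]$ lies in pieces of $F$ and $F'$ with the same index. The piece of $F$ has length at least $1/\Lambda$, and its heights are bounded by $\Lambda$. The relative positions of $y$ in the two pieces differ by at most $CK\delta\Lambda$. As a function of relative position, the polynomial of $F$ is $C\Lambda$-Lipschitz, and by \eqref{eq:heights} it is within $C\Lambda\delta$ of that of $F'$. Hence $|F(y)-F'(y)|\le CK\delta\Lambda^2=CK/\Lambda\le\eta$.
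\end{proof}

\subsubsection{Counting Signs}

We use Warren's bound in the following form \citep{warren,goldberg}: $J$ real polynomials of degree at most $D$ in $W$ variables take at most $(8eDJ)^W$ sign vectors in $\{-,0,+\}^J$.

Consider a shifted grid $x_a=(a+\xi)/N$, with $a\in\{0,\dots,N-1\}^p$, and a shallow exp-rational encoder. The argument of a unit at $x_a$ is an affine function $t(a)$, whose coefficients absorb $\xi$. Write $P(t(a))=\sum_\nu c_\nu a^\nu$. Then
\[
e^{P(t(a))}=\prod_\nu(e^{c_\nu})^{a^\nu}.
\]
Treat the $e^{c_\nu}$ and the coefficients of $t$ as independent variables. Then each $z_j(x_a)$ is a rational function of degree at most $CN^C$, and the whole encoder uses $O(m)$ variables. Multiplying an affine function of $z(x_a)$ by the squares of the $m$ denominators preserves its sign and gives a polynomial of degree at most $CmN^C$.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

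A sum of two terms is at most twice the larger, so we may treat the terms separately. Fix $\varphi\in C_c^\infty((0,1)^p)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^p$. Fix $\psi\in C_c^\infty((0,1))$, odd about $\frac12$, with $|\psi|\le1$ and $\psi=1$ on $[\frac18,\frac38]$. Since $H>1$, all targets below lie in $\HH$ when $c_1\le\frac14$ is a small enough constant.

\paragraph{The term $K^{-\beta}$.} Let $B=2(n+1)K$ and $f=1+c_1B^{-\beta}\sum_b\psi(By-b)$. Fix $x$. At most $K$ bins have a knot in their interior. Among the other bins, $\hat f-1$ takes both signs in at most $nK$, because a nonzero polynomial of degree $n$ has at most $n$ roots. In each of the remaining bins, which number at least $B/2$, the error is at least $c_1B^{-\beta}$ on a quarter of the bin. So $e_1(x)\gtrsim K^{-\beta}$ for all $x$.

\paragraph{Part 1.} For signs $S_a=\pm1$ and $\eps=c_1N^{-\alpha}$, let
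\[
f_S(y\mid x)=1+\eps(1-2y)\sum_aS_a\varphi(Nx-a).
\]
Let $x_a$ be the cell centers. If $e_\infty<\eps$, then $\hat f(0\mid x_a)-\hat f(1\mid x_a)$ has sign $S_a$. Since $\spl$ is increasing, so does $v_1(x_a)-v_K(x_a)$. This is a single affine function of $z(x_a)$, so only $O(m)$ variables are involved. If every $f_S$ can be approximated in this way, Warren's bound gives $N^p\le Cm\log(2mN)$. This fails for $N=\lceil C'(m\log2m)^{1/p}\rceil$ with $C'$ large.

\paragraph{Parts 2 and 3.} For $0<\eps\le c_1$, put $N=\lfloor(c_1/\eps)^{1/\alpha}\rfloor$, $A=N^p$ and $B=\lfloor(c_1/\eps)^{1/\beta}\rfloor$. For signs $S_{ab}=\pm1$, let
\[
f_S(y\mid x)=1+\eps\sum_{a,b}S_{ab}\,\varphi(Nx-a)\,\psi(By-b).
\]
By the Gilbert--Varshamov bound, there are at least $e^{AB/8}$ sign arrays that differ pairwise in at least $AB/4$ entries. Suppose that each of them has a model $\hat f_S$ with $e_{1,\mu}\le2^{-p-7}\eps$.

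Averaging over $\xi\in[\frac14,\frac34]^p$ gives, for each $S$, a shifted grid $(x_a)$ with $A^{-1}\sum_ae_1(x_a)\le2^{-7}\eps$. The values $f_S(y\mid x_a)$ do not depend on the shift. Give the pairs $(a,y)$ the uniform probability measure. By Markov's inequality, $|\hat f_S-f_S|\le\eps/2$ outside a set of measure $1/64$. Wherever this holds, $\hat f_S\in[\frac12,\frac32]$.

Assign to $S$ the list of the signatures of $\hat f_S(\cdot\mid x_a)$ on its own grid, with $\eta=\eps/4\le1/16$. If $S\ne S'$ had the same list, Lemma~\ref{lem:sig} would give $|f_S-f_{S'}|\le\eps+\eta<2\eps$ outside a set of measure $2/64+1/16<1/8$. But $|f_S-f_{S'}|=2\eps$ on half of each of $AB/4$ bins, a set of measure $1/8$. So the lists are distinct.

A list consists of the outcomes of at most $CAK^2\delta^{-2}\le(K/\eps)^C$ sign tests. Multiply the tests involving $1/Z$ by $Z>0$, and treat $Z(x_a)$ and $\log Z(x_a)$ as $2A$ independent variables. This can only increase the number of possible lists. The head and the floor contribute $O(mK)$ variables.

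For an arbitrary encoder, treat the $mA$ coordinates of the $z(x_a)$ as variables too. The tests then have degree at most $2$. For a shallow exp-rational encoder, use the $O(m)$ variables described above, with degree at most $CmN^C$. Put $m'=m$ in the first case and $m'=1$ in the second. Warren's bound gives
\begin{equation}\label{eq:count}
AB\le C(mK+m'A)\log(mK/\eps).
\end{equation}
Now take $\eps=c_2\min\{(mKL)^{-\gamma},(m'L)^{-\beta}\}$ with $c_2\le c_1$. Then
\[
AB\gtrsim c_2^{-1/\gamma}mKL,\qquad B\gtrsim c_2^{-1/\beta}m'L,\qquad\log(mK/\eps)\lesssim L\log(1/c_2),
\]
with constants independent of $c_2$. This contradicts \eqref{eq:count} when $c_2$ is small. The case $m'=m$ is part 3. The case $m'=1$ is part 2, since $L^{-\beta}\gtrsim(mKL)^{-\gamma}$. \qed

\subsection{Proof of Universality at Fixed Width}\label{app:width}

We prove the three parts of Theorem~\ref{thm:width}, writing $f_x=f(\cdot\mid x)$.

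\paragraph{Part 1.} A shallow model is continuous as a map from $\I^p$ to $L^1$, and so is any limit in $e_1^*$.

Conversely, suppose that $x\mapsto f_x$ is continuous, and let $\eps>0$ be small. Let $\Pi$ be the operator that averages over each of $B$ equal bins. These contractions converge strongly to the identity on $L^1$ as $B\to\infty$, and hence uniformly on the compact set $\{f_x\}$. Choose $B$ with $\|\Pi f_x-f_x\|_1\le\eps$ for all $x$.

Choose $\eta>0$ such that $\|x-x'\|_2\le2\eta$ implies $\|f_x-f_{x'}\|_1\le\eps$, and a finite Euclidean $\eta$-net $\{c_g\}\subset\I^p$. Use the gates $\lambda(2c_g\cdot x-\|c_g\|_2^2)$. Give piece $(b,g)$ constant heights, equal to the value of $\Pi f_{c_g}$ on $J_b$. Then
\[
\|s^*(\cdot\mid x)-\Pi f_x\|_1=\sum_g\pi_g(x)\,\|\Pi f_{c_g}-\Pi f_x\|_1\le\eps+2|\mathcal G|e^{-3\lambda\eta^2}.
\]
Take $\lambda$ large, and apply Lemma~\ref{lem:gated}, Lemma~\ref{lem:features} with $D=1$, and \eqref{eq:norm}.

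\paragraph{Part 2.} Let $f_x(y)=1+\frac1{2p}\sum_kx_k\cos(2\pi ky)$. Since $m\le p-1$, the Borsuk--Ulam theorem gives antipodal points $x,x'$ on the sphere inscribed in $\I^p$ with $z(x)=z(x')$. Some $k$ has $|x_k-x_k'|\ge p^{-1/2}$. Integrating against $\cos(2\pi ky)$ gives $\|f_x-f_{x'}\|_1\ge p^{-3/2}/4$. The model returns the same density at both points, so one of its two errors is at least half of this.

\paragraph{Part 3.} We first prove a covering bound. For every $m$ and $\eta>0$ there is a number $N(m,\eta)$, independent of $K$ and of the head, with this property: the normalized height vectors whose entries all lie in $[\frac12,\frac32]$ can be covered by $N(m,\eta)$ sets of $\ell^\infty$ diameter $\eta$.

By volume comparison, the covering numbers of a ball in a finite-dimensional normed space are bounded in terms of its radius and the dimension. This handles the vectors $d/Z$, which lie in a subspace of dimension at most $m+1$. For the heights at the knots, put
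\[
\zeta_i=\frac{v_i-\spl^{-1}(Z)}{1+Z},\qquad\Phi_Z(t)=\frac{\spl\bigl(\spl^{-1}(Z)+(1+Z)t\bigr)}Z .
\]
The vectors $\zeta$ lie in a subspace of dimension at most $m+2$, and the normalized heights are $\Phi_Z(\zeta_i)$. We have $\Phi_Z(0)=1$ and
\[
\Phi_Z'=(1+Z)(1-e^{-Z\Phi_Z})/Z .
\]
Wherever $\Phi_Z\in[\frac12,\frac32]$, this derivative lies between two positive absolute constants. Hence $\|\zeta\|_\infty\le C$. Moreover, the functions $\Phi_Z$ clipped to $[\frac12,\frac32]$ are uniformly Lipschitz, so they form a totally bounded subset of $C[-C,C]$. Covering the vectors $\zeta$ and these functions separately proves the bound.

Let $C_n$ be the norm of interpolation at $n+1$ equispaced nodes. Put $a_m=2^{-m-2}$ and $N_m=N(m,a_m/(4C_n))+1$. As $x_1$ crosses $[\frac1{m+1},\frac1m]$, let $f_x$ move piecewise linearly from the uniform density through the densities
\[
1+a_m\cos(2\pi jy),\qquad j=1,\dots,N_m,
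\]
and back to the uniform density. Put $f_x=1$ when $x_1=0$. Since $a_m\to0$, the function $f$ is continuous.

Suppose that an $(m,K)$-model has $e_\infty<a_m/4$. Its densities take values in $[\frac12,\frac32]$, and so do its normalized heights. By the covering bound, there are $j<j'$ whose model densities $F,F'$ have heights within $a_m/(4C_n)$ of each other. Let $\Psi$ be the increasing piecewise affine bijection of $\I$ that takes the knots of $F'$ to those of $F$. Then $\|F\circ\Psi-F'\|_\infty\le a_m/4$, and so
\[
|\cos(2\pi j\Psi(y))-\cos(2\pi j'y)|\le\tfrac34\qquad(y\in\I).
\]
Evaluating at $y=i/(2j')$ for $0\le i\le2j'$ shows that $\cos(2\pi j\Psi)$ changes sign at least $2j'$ times. It changes sign only $2j$ times, which is a contradiction. \qed

\subsection{Proof of the Prediction Set Bound}\label{app:sets}

We prove Corollary~\ref{cor}. View $\CC$ and $\CC'$ as subsets of $\I^p\times\I$, integrate against $\mu\otimes dy$, and write $e=e_{1,\mu}$. Since $(\mathbf 1_\CC-\mathbf 1_{\CC'})(\hat f-t)\ge0$,
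\[
t\bigl(\mathbb E|\CC(X)|-\mathbb E|\CC'(X)|\bigr)\le\int(\mathbf 1_\CC-\mathbf 1_{\CC'})\hat f\le\int(\mathbf 1_\CC-\mathbf 1_{\CC'})f+e\le e .
\]
Also $t\ge\int_{\CC^c}\hat f\ge\rho-e>0$, and division gives the first claim. For the second, the excess size is at most $2e/\rho$ if $e\le\rho/2$. Otherwise it is at most $1\le2e/\rho$. \qed

\end{document}
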